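# A Short Proof That 2D Attention Is Efficient and Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tzamos, Zheng and Jacob (2026) showed that softmax attention with two-dimensional keys can be served online in polylogarithmic amortized time, whatever the norms of the keys and queries. Their proof finds the keys with nearly maximal score and encloses them in a region that follows the boundary of the convex hull. We give a proof that needs no such region. Split the keys at their median abscissa. For any query, a sign test names a half on which every score is a constant minus two nonnegative products. A Taylor polynomial and running sums handle that half, and the query recurses on the other. We also prove the accompanying universality result directly, without an intermediate machine model.

## 1 Introduction

An attention head compares each new query with every earlier key, so direct evaluation on $N$ tokens takes quadratic time. When the scores are small, the exponential can be replaced by a polynomial, and a few moments of the keys summarize the past (Alman and Song, 2023). When the scores are large, no polynomial of low degree covers their range, and the keys that matter change from one query to the next.

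Tzamos et al. (2026) overcame this for heads of dimension two, and showed that transformers with such heads can run arbitrary programs. We give simpler proofs of both results.

**Result 1: Fast 2D attention from one affine identity.** We reprove their main theorem in full. The data structure is online and deterministic, and its cost is polylogarithmic in the length and the accuracy and independent of the norms (Theorem 2.1). The starting point is that a sum $\sum_j e^{-\alpha a_j-\beta b_j}$ is easy to approximate when $\alpha,\beta,a_j,b_j\ge 0$, because the two terms of the exponent cannot cancel. We show that a single supporting line puts half of the keys in this form.

**Result 2: Universality from a log of writes.** A 2D transformer simulates Turing machines, and simulates word-RAM machines with polylogarithmic overhead (Theorem 3.1). We keep the lookup head of Tzamos et al. and apply it directly to a list of the machine's writes.

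The appendices contain complete proofs. The only results they assume are the standard algorithms for sorting, balanced search trees and planar convex hulls.

## 2 Fast 2D Attention by Halving

A head receives pairs $(k_j,v_j)\in\mathbb R^2\times[-V,V]^d$ one at a time, where $d=O(1)$. After $t\ge1$ insertions, a query $q\in\mathbb R^2$ asks for

$$A=Y/Z,\qquad Y=\sum_{j\le t}v_j\,e^{\langle q,k_j\rangle},\qquad Z=\sum_{j\le t}e^{\langle q,k_j\rangle}.$$

**Theorem 2.1** (Online 2D attention, Theorem 2.1 of Tzamos et al.; proof: Appendix A). *Given $\varepsilon,V>0$, a deterministic data structure processes any online sequence of $N$ insertions and queries, with keys and queries anywhere in $\mathbb R^2$, and answers each query with an $\hat A$ satisfying $\|\hat A-A\|_\infty\le\varepsilon$. Each operation takes $O(\log^5(NV/\varepsilon))$ amortized time, and $N$ need not be known in advance.*

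Table 1: The geometry used by algorithms for 2D attention with large scores.

| | Total time | Key coordinates | Geometric work of a query |
|---|---|---|---|
| Gupta et al. (2026) | $\widetilde O(N^{3/2})$ | original | half-plane range search |
| Tzamos et al. (2026) | $\widetilde O(N)$ | depth below the hull | find the maximum and an interval of the hull |
| Huang and Chen (2026) | $\widetilde O(N)$ | radial, about the centroid | find the maximum and an arc of the hull |
| This work | $\widetilde O(N)$ | affine on each half | one sign test per level |

The earlier algorithms all start from the half-plane of keys whose score is within $W=\Theta(\log(NV/\varepsilon))$ of the maximum. Gupta et al. sum over it directly. Tzamos et al. project every key vertically onto the hull, search the hull for the part with high score, and prove that the resulting region lies between two half-planes. Huang and Chen, who treat a fixed set of keys in a bit-complexity model, do the same with a radial projection. Our proof does not describe this half-plane at all.

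*Proof sketch.* We solve a special case, reduce a fixed set of keys to it, and then allow insertions.

**Quadrant sums.** Suppose the scores are $-\alpha a_j-\beta b_j$, with all four factors nonnegative. If either product exceeds $W$, the term is negligible. Otherwise the score lies in $[-2W,0]$ and a Taylor polynomial applies. The terms we keep are given by one threshold on $a_j$ and one on $b_j$, so their moments can be read from sorted lists.

**Halving.** By symmetry, let $q_y\ge0$. Write $k_j=(x_j,y_j)$. Let $o=(x_0,y_0)$ be the top of the convex hull at the median abscissa, let $\mu$ be the slope of a supporting line there, and let $b_j\ge0$ be the depth of $k_j$ below that line. Then

$$\langle q,k_j\rangle=\langle q,o\rangle+(q_x+\mu q_y)(x_j-x_0)-q_y\,b_j. \tag{1}$$

The middle term is nonpositive on the whole left half or on the whole right half. That half contributes $e^{\langle q,o\rangle}$ times a quadrant sum. Since $o$ lies in the hull, $e^{\langle q,o\rangle}\le Z$, so a small absolute error in the quadrant sum is a small error relative to $Z$. We recurse on the other half.

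**Insertions.** We build this structure on each dyadic interval of time, and a query adds the answers of $O(\log N)$ intervals. □

**What the proof removes.** In Appendix A of Tzamos et al., identity (1) takes the place of the hull shift, the sandwich lemma (their Lemma A.3), and the searches for the maximizer and for the ends of the active interval. The Taylor polynomial is no longer re-expanded about each query's maximum. Its degree depends only on the block size and the accuracy, so no analysis of a block's lifetime is needed either. We keep their Taylor moments, their doubling trick and a form of their range tree, and we add one recursion.

**Why a range structure remains.** The theorem itself solves planar dominance counting. Given integer points $(r_j,s_j)$, insert the keys $-(B^{2r_j},B^{2s_j})$ with value $0$ and the origin with value $1$. As $B\to\infty$, the output for the query $(B^{-2r-1},B^{-2s-1})$, with $r,s$ integers, tends to $1/(1+C)$. Here $C$ counts the points with $r_j\le r$ and $s_j\le s$. For large $B$, accuracy $1/(4N^2)$ determines $C$.

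## 3 Direct Simulation by 2D Transformers

We use the hardmax transformer model of Tzamos et al., recalled in Appendix B. They reach the next theorem through an intermediate model, the Append-only Lookup Machine. Turing machines are first converted to two-stack machines, and RAM states are transmitted over a small alphabet by cumulative sums that must be filled and cleared.

**Theorem 3.1** (Universality, after Theorem 3.4 and Corollary 3.6 of Tzamos et al.; proof: Appendix B). *Let $n$ be the size of the input, including any program, and let $T$ be the number of simulated steps.*

*(a) Every Turing machine, in particular a universal one, is simulated by a fixed 2D transformer at one token per step, using rationals of $O(\log(n+T))$ bits.*

*(b) Every $w$-bit word-RAM is simulated by a 2D transformer of size $\mathrm{poly}(w)$ over the alphabet $\{0,1,\#\}$, at $O(w)$ tokens per step and per input word. For $w=O(\log n)$, each token takes $\mathrm{polylog}(n+T)$ time.*

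*Proof sketch.* The generated text records every write to memory, and one head retrieves the latest write to a given address. A Turing machine finds its address by summing its moves. A RAM prints its state bit by bit and reads it back from the preceding $O(w)$ tokens. □

## 4 Related Work

**Algorithms for attention.** Polynomial moments were used for attention by Alman and Song (2023), and Gupta et al. (2026) combined them with the removal of negligible keys. The proofs closest to ours are those of Tzamos et al. (2026) and Huang and Chen (2026, §1.2.1), compared in §2. Huang and Chen also treat every fixed dimension. They report an independent randomized $N^{1+o(1)}$-time algorithm of Mausberg for dimensions two and three. We know that work only through their account and have not compared techniques with it.

**Classical ingredients.** A quadrant sum is a discrete Laplace transform in two variables. Rokhlin (1988) computed the one-variable transform by piecewise polynomial approximation. The hull edge above the median is the *bridge* of Kirkpatrick and Seidel (1986), and a tree of bridges underlies the structure of Overmars and van Leeuwen (1981). A search for an extreme point in such a tree discards one half at each node. Our observation is that the discarded half is a quadrant sum. The sorted lists in Lemma A.1 are the dominance structure of Bentley (1980), and the treatment of insertions is due to Bentley and Saxe (1980).

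**Simulation by transformers.** Recovering a tape from a log of moves and writes goes back to Pérez et al. (2021). Li et al. (2026) simulate word-RAMs with hard attention at polylogarithmic width, and Brösamle (2026) relates word-RAMs to attention that returns the latest exact match. Appendix B combines these ideas with the two-dimensional lookup of Tzamos et al. and introduces no new primitive.

## 5 Limitations

Like the original theorem, Theorem 2.1 counts operations on real numbers and makes no claim about bit complexity. Our bound per query, and hence per token, matches the $O(\log^5(NV/\varepsilon))$ obtained in the appendix of Tzamos et al. For insertions alone they obtain exponent $4$, where our extra recursion gives $5$. We do not revisit their compiler or their transfer of the simulation from hardmax to softmax.

## A Proof of Theorem 2.1: Online 2D Attention

**Computational model.** As in Tzamos et al., an arithmetic operation, comparison, exponential or logarithm on reals takes one step. Logarithms in time bounds are taken to be at least $1$. The upper convex hull of $n$ planar points can be computed deterministically in $O(n\log n)$ steps (Andrew, 1979).

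**Notation.** If $\varepsilon\ge V$, the answer $0$ is always valid, so assume $\varepsilon<V$. Put $\eta=\varepsilon/(3V)<1/3$ and $L=\ln(N/\eta)$. The quantity $L$ appears only in the analysis. Throughout, $n\le N$, keys may repeat, and each key carries a scalar weight $u_j\in[-1,1]$.

A *dyadic interval* is a set $\{i2^\ell+1,\dots,(i+1)2^\ell\}$ with integers $i,\ell\ge0$. We use two facts about them.

- **(D1)** The binary expansion of $t$ splits $\{1,\dots,t\}$ into at most $1+\log_2t$ dyadic intervals.
- **(D2)** The dyadic intervals inside $\{1,\dots,n\}$ have total size at most $n(1+\log_2n)$.

### A.1 Quadrant Sums

**Lemma A.1** (Quadrant sums). *Let $W=O(L)$ be a positive integer. Given $n$ triples $(a_j,b_j,u_j)$ with $a_j,b_j\ge0$, we can build in $O(nL^3)$ time a structure that, for any $\alpha,\beta\ge0$, returns $\sum_ju_je^{-\alpha a_j-\beta b_j}$ within $ne^{-W}$ in $O(L^3)$ time.*

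*Proof.* Let $p=8W$ and $P(z)=\sum_{i<p}(-z)^i/i!$. For $0\le z\le2W$, Taylor's theorem and $p!\ge(p/e)^p$ give

$$|e^{-z}-P(z)|\le (2W)^p/p!\le(e/4)^{8W}\le e^{-W}.$$

Let $R=\{j:\alpha a_j\le W\text{ and }\beta b_j\le W\}$. The number $\alpha a_j+\beta b_j$ lies in $[0,2W]$ for $j\in R$ and exceeds $W$ for $j\notin R$. So we err by at most $e^{-W}$ per term if we return

$$\sum_{j\in R}u_jP(\alpha a_j+\beta b_j)=\sum_{r+s<p}\frac{(-\alpha)^r(-\beta)^s}{r!\,s!}\sum_{j\in R}u_j\,a_j^r\,b_j^s .$$

It remains to supply the inner sums. Number the triples in order of increasing $a_j$. For each dyadic interval inside $\{1,\dots,n\}$, list its triples in order of increasing $b_j$, and store the running sums of the $O(W^2)$ monomials $u_ja_j^rb_j^s$. By (D2) this takes $O(nL^3)$ time.

The indices with $\alpha a_j\le W$ form a prefix, which (D1) splits into $O(L)$ lists. In each list, those with $\beta b_j\le W$ again form a prefix, whose sums are stored. Binary search finds each prefix, so a query takes $O(L(L+W^2))=O(L^3)$ time. □

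### A.2 Static Queries by Halving

**Lemma A.2** (Static structure). *Given $n$ weighted keys, we can build in $O(nL^4)$ time a structure that, for any $q\in\mathbb R^2$, returns $\sum_ju_je^{\langle q,k_j\rangle}$ within $\eta\max_je^{\langle q,k_j\rangle}$ in $O(L^4)$ time.*

*Proof.* We may assume $q_y\ge0$. Since $\langle q,k\rangle=\langle-q,-k\rangle$, a second copy built on the negated keys serves the other queries. Fix $W=\lceil\ln(n/\eta)\rceil$ for the whole recursion.

*Construction.* A single key is stored as it is. Given two or more keys, sort them by abscissa, breaking ties arbitrarily, and cut the list into a left and a right half whose sizes differ by at most one. Let $x_0$ be the last abscissa in the left half, and let $o=(x_0,y_0)$ be the highest point of the keys' convex hull with that abscissa. Let $\mu$ be the slope of an upper hull edge through $o$, or $0$ if all abscissas are equal. No key lies above the line through $o$ with slope $\mu$, so

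$$a_j=|x_j-x_0|\qquad\text{and}\qquad b_j=y_0+\mu(x_j-x_0)-y_j$$

are nonnegative. Store $o$ and $\mu$. For each half, build the structure of Lemma A.1 on its triples $(a_j,b_j,u_j)$, and recurse on its keys. There are $O(L)$ levels, each costing $O(nL^3)$ in total.

*Query.* At a node, let $\gamma=q_x+\mu q_y$. Let $H$ be the left half if $\gamma\ge0$ and the right half otherwise. For $j\in H$, the definition of $b_j$ gives

$$\langle q,k_j\rangle=\langle q,o\rangle+\gamma(x_j-x_0)-q_yb_j=\langle q,o\rangle-|\gamma|a_j-q_yb_j .$$

Query the quadrant structure of $H$ at $(\alpha,\beta)=(|\gamma|,q_y)$, multiply the result by $e^{\langle q,o\rangle}$, and add the recursive answer for the other half. A single key is evaluated exactly. One node is visited per level, so the time is $O(L^4)$.

*Error.* Let $M=\max_je^{\langle q,k_j\rangle}$, taken over all $n$ keys. Every stored point $o$ is a convex combination of keys, so $e^{\langle q,o\rangle}\le M$. A visited node therefore contributes error at most $M|H|e^{-W}$. The sets $H$ are disjoint, so the total is at most $Mne^{-W}\le\eta M$. □

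### A.3 Insertions

*Proof of Theorem 2.1.* When the $t$-th key arrives, build the structure of Lemma A.2 for every dyadic interval of indices that ends at $t$. By (D2), all insertions together take $O(NL^5)$ time.

To answer a query, split $\{1,\dots,t\}$ by (D1) and add the answers of the pieces. This takes $O(L^5)$ time. The error of each piece is at most $\eta$ times its own share of $Z$, so we obtain $\sum_{j\le t}u_je^{\langle q,k_j\rangle}$ within $\eta Z$.

Run $d+1$ copies, one with $u_j=1$ and one for each coordinate of $v_j/V$. They give estimates with $|\hat Z-Z|\le\eta Z$ and $\|\hat Y-Y\|_\infty\le\eta VZ$. Return $\hat A=\hat Y/\hat Z$. Since $\|A\|_\infty\le V$ and $\hat Z\ge(1-\eta)Z>0$,

$$\|\hat A-A\|_\infty=\frac{\|(\hat Y-Y)-(\hat Z-Z)A\|_\infty}{\hat Z}\le\frac{2\eta V}{1-\eta}\le3\eta V=\varepsilon.\qquad\square$$

## B Proof of Theorem 3.1: Universality

### B.1 The Model and the Lookup Head

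We follow Definition B.1 of Tzamos et al., with its rational positional features. Position $i\ge0$ starts with a token embedding and the numbers $1$, $i$, $i^2$ and $i/(i+1)$. Each layer applies causal hardmax heads of dimension two, which average over ties, followed by gates $f\cdot\mathrm{ReLU}(g)$. Their inputs are linear in the residual stream, and their outputs are added to it through linear maps. The next token maximizes a linear score.

By giving each intermediate value a fresh coordinate, we can compose these operations freely. Gates compute products, since $fg=f\,\mathrm{ReLU}(g)-f\,\mathrm{ReLU}(-g)$, and hence all Boolean circuits. They also test an integer $z$ for zero, by $\mathrm{ReLU}(1-z^2)$. To emit a token, we use the indicator that it is the desired token as its score.

**Lemma B.1** (Lookup; the head is that of Tzamos et al.). *Suppose each position $j$ holds an integer write address $a_j$, a number $u_j$ and an integer read address $r_j$. One head and $O(1)$ gates give position $i$ the number $u_j$ for the last $j\le i$ with $a_j=r_i$, or $0$ if there is none. The head can be evaluated in $O(\log(i+2))$ time at position $i$.*

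*Proof.* Use the key $(2a_j,\,-a_j^2+j/(j+1))$, the query $(r_i,1)$ and the value $(a_j,u_j)$. The score is

$$r_i^2-(a_j-r_i)^2+j/(j+1).$$

The last term is strictly increasing in $j$ and lies in $[0,1)$. So the unique maximizer is the last $j\le i$ among those minimizing $|a_j-r_i|$. Multiply the returned $u_j$ by the zero test of $a_j-r_i$.

To evaluate the head, keep the last write to each address in a balanced search tree. The maximizer is at the nearest stored address on one side of $r_i$ or the other, with $r_i$ itself included. □

### B.2 The Two Simulations

*Proof of Theorem 3.1(a).* Take a machine with one two-way infinite tape, and code its symbols by integers, with $0$ for the blank. Token $j$ records the symbol $u_j$ written, the move $\delta_j\in\{-1,0,1\}$ that follows, and the state entered. The prompt writes the input from right to left and stops on its first cell in the initial state.

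After token $i$ the tape head is at $r_i=\sum_{j\le i}\delta_j$. A head with zero query returns the average of these moves, and multiplying by $i+1$ gives $r_i$. Token $i$ wrote at $a_i=r_i-\delta_i$. Lemma B.1 therefore returns the symbol under the tape head. Zero tests and a fixed circuit apply the transition table and produce the next token. By induction the text is the machine's run. Every number used is a rational whose numerator and denominator are polynomially bounded in $n+T$. □

*Proof of Theorem 3.1(b).* As usual, the RAM has $O(1)$ registers, $w$-bit words and addresses, and a fixed set of instructions with circuits of size $\mathrm{poly}(w)$. Memory outside the program and input is initially zero.

Split each instruction, including its fetch, into $O(1)$ steps that write one cell and then read one cell. An unneeded write goes to the dummy address $2^w$, which is never read, and an unneeded read is ignored. Describe a step by a *record* of exactly $m=O(w)$ bits holding the control state, the registers, the address and word to write, and the address to read. A circuit of size $\mathrm{poly}(w)$ computes the next record from the current record and the word read.

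The text is $R_0\#R_1\#R_2\#\cdots$, where the $R_t$ are records. The prompt consists of records whose writes load the program and input, followed by the machine's first record and its $\#$. Each position does the following.

1. It fetches the last $2m+1$ tokens, using $O(m)$ lookups with $a_j=j$. A circuit extracts the record $R$ before the latest $\#$, and the number $\ell\in\{0,\dots,m\}$ of tokens after that $\#$. Before the first $\#$, it uses a record with a dummy write.
2. It performs the write and the read of $R$, with one lookup for each of the $w$ bits of the word. Both addresses are linear in the bits of $R$.
3. It computes the next record and emits bit $\ell+1$ of it, or $\#$ if $\ell=m$.

Apart from dummy writes, the writes made up to any position are those of the completed records, in order, each repeated consecutively. Repeating the latest write does not change memory, so step 2 reads the correct word. By induction the generated records are the run of the RAM.

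The network has $\mathrm{poly}(w)$ heads and gates, and the text has length $O(w(n+T))$. By Lemma B.1 each token takes $\mathrm{poly}(w)\log(n+T)$ time, which is $\mathrm{polylog}(n+T)$ when $w=O(\log n)$. □
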